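# Testing Against Independence over Very Many Hops: A log log K Rate Loss for Positive Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Markov chain is tested against independence over a fixed number of hops, the best type-II error exponent is the sum of the single-hop exponents $\eta_\ell(R_\ell)$. We determine what replaces this sum when the number of hops grows arbitrarily fast with the blocklength $n$. Assume finite alphabets, initial and transition probabilities bounded away from zero, and type-I thresholds in $[1/n,1-1/n]$. If all links have rate $R$, the optimal exponent at the $k$-th decision center is $\sum_{\ell\le k}\eta_\ell\big(R-\frac1n\log\log(ek)\big)+O\big(k\sqrt{\log n/n}\big)$, uniformly in $k$, and one code attains it at all centers. We also treat unequal bounded rates, where an exponentially small fraction of weak links can drive the exponent per hop to zero. For stationary, irreducible and aperiodic chains that may have forbidden transitions, with equal rates and a fixed threshold, the exponent per hop is the larger of the reduced-rate exponent and an operationally defined zero-error exponent. The converses use a change of measure that switches between the two hypotheses along the line.

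## I. Introduction

Testing against independence is among the few distributed hypothesis testing problems whose optimal exponent is known. Ahlswede and Csiszár [1] found the exponent $\eta(R)$ for one link of rate $R$ and proved its strong converse. For a line of $K$ links whose observations form a Markov chain under the null hypothesis, Salehkalaibar, Wigger and Wang [2] showed that the exponents of the hops add up. Cao, Zhou and Tan [3] obtained a strong converse for $K=2$. Hamad, Wigger and Sarkiss proved one for every fixed $K$ [4], and later an exponentially strong version [5].

We ask how long the line can be before the exponents stop adding up. In the known scheme, each relay tests its own hop and any failure is forwarded as an alarm. If all transitions have positive probability, every nontrivial local test fails with probability at least $e^{-O(n)}$ under the null hypothesis. That scheme therefore breaks down after exponentially many hops.

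For such positive chains, with equal rates and a fixed type-I threshold, we show that the sum formula stays valid to first order as long as $\log\log K=o(n)$. Beyond this range, every link loses $\log\log K$ nats, to first order. The relays spend these nats on counting failed tests. The count is almost always zero under the null hypothesis, so one might expect that it can be compressed. Our converse shows that no code avoids the loss. We also determine the effect of unequal rates and, for stationary ergodic chains, of forbidden transitions.

Long lines have been studied for observations that are independent under both hypotheses, as tests with finite memory [6] and as tandem networks [7]. The closest result is by Wu, Wang and Deng [8]. For $K$ Gaussian samples and $S$ memory states, they show that if one error probability is fixed, the other is at least $\exp(-O(SK/\log K))$. This suggests the point $S\approx\log K$ at which our exponent vanishes. In our problem a message must also describe the sender's observation to the next terminal. The rate loss comes from the competition between describing and counting, and it begins far below that point.

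The converse starts by conditioning on acceptance, as in [4], [9], [10], and uses a quantitative form of the asymptotic Markov chains of [4]. The new step is a second change of measure, which follows the alternative hypothesis whenever the current message is sufficiently likely. We then average over the threshold that defines "sufficiently likely". This averaging is a probabilistic relative of Wang's potential argument for deterministic approximate counting [11]. The code uses a counter in the style of Page's CUSUM rule [12].

*Notation:* Logarithms are natural. Bold letters denote sequences of length $n$. A conditional divergence such as $D(P_{Y|G}\|\pi)$ is averaged over the conditioning variable. We fix $w\in(0,1/4]$ and put $c:=\log(1/w)$. The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend only on $w$ (in Section VI, on the fixed parameters of Theorem 3). Throughout, $n$ is sufficiently large in terms of the same quantities.

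## II. Testing Against Independence over a Single Hop

### A. Setup and Known Results

Let $X\sim\pi$ be the input of a channel $W$ with output $Y\sim\pi'$, where all entries of $\pi$ and $\pi'$ are at least $w$. Define
$$\eta(R):=\max_{U\to X\to Y:\ I(U;X)\le R} I(U;Y)\tag{1}$$
for $R\ge0$, and $\eta(R):=0$ for $R<0$. On $[0,\infty)$ this function is nondecreasing, concave, and at most $\min\{R,c\}$. It is therefore 1-Lipschitz on $\mathbb R$.

We need the achievability result of [1] with a uniform error term.

**Lemma 1.** For every integer $J\ge1$ there are a map $f\colon\mathcal X^n\to\{1,\dots,J\}$ and sets $\mathcal C_1,\dots,\mathcal C_J\subseteq\mathcal Y^n$ such that, for $n$ i.i.d. copies of $(X,Y)$,
$$\Pr[\mathbf Y\notin\mathcal C_{f(\mathbf X)}]\le n^{-4},\qquad \max_i\pi'^{\otimes n}(\mathcal C_i)\le \exp\Big(-n\eta\big(\tfrac1n\log J\big)+C\sqrt{n\log n}\Big).$$

*Proof.* For any $U\to X\to Y$, both information densities $\imath(U;X)$ and $\imath(U;Y)$ satisfy $\imath\le c$ and $\mathbb Ee^{-\imath}\le1$. By Bernstein's inequality there is thus $h=C\sqrt{n\log n}$ such that each $n$-letter sum is within $h$ of its mean, except with probability $n^{-10}$.

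If $\log J\le2h$, take $\mathcal C_i=\mathcal Y^n$. Otherwise let $U$ attain $\eta((\log J-2h)/n)$ and put
$$\mathcal C(\mathbf u):=\{\mathbf y:\imath(\mathbf u;\mathbf y)\ge nI(U;Y)-h\}.$$
Then $\pi'^{\otimes n}(\mathcal C(\mathbf u))\le e^{h-nI(U;Y)}$, which gives the second bound.

Say that $\mathbf u$ matches $\mathbf x$ if $\imath(\mathbf u;\mathbf x)\le\log J-h$ and $W^{\otimes n}(\mathcal C(\mathbf u)|\mathbf x)\ge1-n^{-5}$. Let $p(\mathbf x)$ be the probability that $\mathbf U$ matches $\mathbf x$ given $\mathbf X=\mathbf x$. Markov's inequality gives $\mathbb Ep(\mathbf X)\ge1-2n^{-5}$. Among $J$ codewords drawn independently from $P_U^{\otimes n}$, none matches $\mathbf x$ with probability at most $\exp(-p(\mathbf x)e^h)\le1-p(\mathbf x)+\exp(-e^h)$. Let $f$ select a matching codeword when there is one. For some codebook, the error probability is at most $3n^{-5}+\exp(-e^h)\le n^{-4}$. ∎

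### B. A Converse Bound with an Approximate Markov Chain

The next lemma makes the single-letterization of [4] quantitative.

**Lemma 2.** Let $(G,\mathbf X,\mathbf Y)$ have an arbitrary joint pmf, and put
$$\Delta:=D(P_{\mathbf X}\|\pi^{\otimes n}),\quad \delta:=D(P_{\mathbf Y|\mathbf XG}\|W^{\otimes n}),\quad \Gamma:=D(P_{\mathbf Y|G}\|\pi'^{\otimes n}).$$
If all entries of $W$ are at least $w$, then
$$\Gamma\le(1-w/2)\big(H(G)+\Delta\big)+C\delta,\tag{2}$$
$$\Gamma\le n\eta\big(H(G)/n\big)+C\sqrt{n(\Delta+\delta)}.\tag{3}$$
For an arbitrary $W$, if $\Delta+\delta=o(n)$, then $\Gamma\le n\eta(H(G)/n)+o(n)$.

*Proof.* Let $T$ be independent and uniform on $\{1,\dots,n\}$. Put $U:=(G,X^{T-1},Y^{T-1},T)$, $X:=X_T$, $Y:=Y_T$, and
$$r:=D(P_{X|U}\|\pi),\qquad \tau:=D(P_{Y|XU}\|W),\qquad \bar r:=D(P_{X|U}W\|\pi').$$
The chain rule gives $n(r+\tau)=I(G;\mathbf X)+\Delta+\delta$. The chain rule and convexity give $nr\ge I(G;\mathbf X)+\Delta$ and $\Gamma\le nD(P_{Y|U}\|\pi')$. In particular,
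$$n\tau\le\delta,\qquad nr\le H(G)+\Delta+\delta.\tag{4}$$

We first show, for any $W$, that
$$\bar r\le\eta(r)+C\sqrt{\Delta/n}.\tag{5}$$
Since $D(P_X\|\pi)\le\Delta/n$, Pinsker's inequality lets us write $\pi=(1-\vartheta)P_X+\vartheta\lambda$ with a pmf $\lambda$ and a weight $\vartheta\le\sqrt{2\Delta/n}/w$. With probability $\vartheta$, replace $U$ by a new symbol and draw $X$ from $\lambda$. The new $X$ has law $\pi$. Passing it through $W$ gives a triple as in (1), whose two mutual informations are at most $r+\vartheta c$ and at least $\bar r-\vartheta c$, respectively. This proves (5).

Now let $W\ge w$. For a value $u$, write $\nu:=P_{Y|U=u}$ and $\bar\nu:=P_{X|U=u}W$. Then
$$D(\nu\|\pi')=D(\bar\nu\|\pi')+D(\nu\|\bar\nu)+\sum_y\big(\nu(y)-\bar\nu(y)\big)\log\frac{\bar\nu(y)}{\pi'(y)}.$$
The average of $D(\nu\|\bar\nu)$ is at most $\tau$. The logarithm is at most $\|P_{X|U=u}-\pi\|_1/w$ in absolute value. The Pinsker and Cauchy–Schwarz inequalities thus give
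$$\Gamma/n\le\bar r+\tau+\tfrac2w\sqrt{r\tau}.\tag{6}$$
Inequality (3) follows from (4)–(6), because $r\le c$ and $\Delta,\delta\le cn$.

For (2), write
$$W(\cdot|x)=w\pi'+(1-w)W'(\cdot|x),\tag{7}$$
where $W'$ is a channel with $\pi W'=\pi'$. Convexity and data processing give $\bar r\le(1-w)r$. Insert this in (6), and use (4) and $\frac2w\sqrt{r\tau}\le\frac w2r+\frac2{w^3}\tau$.

For an arbitrary $W$, the average of $\|\nu-\bar\nu\|_1$ is at most $\sqrt{2\tau}=o(1)$. As $D(\cdot\|\pi')$ is bounded and uniformly continuous, we obtain $\Gamma/n\le\bar r+o(1)$ in place of (6). ∎

## III. Testing Against Independence in a Long Multi-Hop Network

Terminal $\ell\in\{0,1,2,\dots\}$ observes a sequence $\mathbf Y_\ell\in\mathcal Y_\ell^n$. Let $Y_0\to Y_1\to\cdots$ be a Markov chain on finite alphabets, with marginals $\pi_\ell$ and transition kernels $W_\ell:=P_{Y_\ell|Y_{\ell-1}}$. Under $\mathcal H=0$, the observations are $n$ independent copies of this chain. Under $\mathcal H=1$, the sequences $\mathbf Y_\ell\sim\pi_\ell^{\otimes n}$ are independent. We call the two laws $P$ and $Q$.

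A code consists of encoding and decision functions
$$M_1=\phi_0(\mathbf Y_0),\qquad M_{\ell+1}=\phi_\ell(M_\ell,\mathbf Y_\ell),\qquad \hat{\mathcal H}_\ell=g_\ell(M_\ell,\mathbf Y_\ell),\qquad\ell\ge1.$$
The message $M_\ell$ lies in a set of size $S_\ell\ge2$, and $R_\ell:=\frac1n\log S_\ell$ is its rate. A $K$-hop network is an initial segment of this line. The error probabilities at center $k$ are
$$\alpha_k:=P[\hat{\mathcal H}_k=1],\qquad\beta_k:=Q[\hat{\mathcal H}_k=0].$$
Let $\beta_k^*(\epsilon)$ be the least $\beta_k$ among codes with $\alpha_k\le\epsilon$. Let $\eta_\ell$ be the function (1) for the pair $(Y_{\ell-1},Y_\ell)$.

### A. Previous Results on $K$-Hop Hypothesis Testing

**Theorem 1** ([2], [4]). Fix $K$, the chain, positive rates, and $\epsilon\in(0,1)$. Then $\frac1n\log\frac1{\beta_k^*(\epsilon)}\to\sum_{\ell=1}^k\eta_\ell(R_\ell)$ for each $k\le K$, and these limits are simultaneously achievable.

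### B. Results for an Arbitrary Number of Hops

**Definition 1.** For a threshold $\epsilon\in(0,1)$, put
$$A_k:=\log\frac{ek}{\epsilon},\qquad\rho_k:=\frac1n\log A_k,\qquad N_\ell:=\min_{1\le j\le\ell}(\ell-j+1)S_j,$$
and for real $\rho$ put
$$\Theta_k(\rho):=\sum_{\ell\le k:\ N_\ell>e^{n\rho}}\eta_\ell(R_\ell-\rho).$$

Roughly, $A_k$ is the number of failed tests that the network must be able to count. The number $N_\ell$ measures how large a count can be maintained at hop $\ell$, given the links before it.

Our main result is the following. The chain and the rates may depend on $n$.

**Theorem 2.** Assume that all entries of $\pi_0$ and of every $W_\ell$ are at least $w$, and that $R_\ell\le c$ for all $\ell$. Let $0<\epsilon\le1-1/n$ and $\mu_n:=\frac{2\log n}n$. For $n\ge n_0(w)$ the following hold.

(a) For every $k\ge1$, every code with $\alpha_k\le\epsilon$ satisfies
$$\frac1n\log\frac1{\beta_k}\le\Theta_k(\rho_k-\mu_n)+Ck\sqrt{\frac{\log n}n}.$$

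(b) There is one code with $P[\hat{\mathcal H}_k=1\text{ for some }k]\le\epsilon$ that satisfies
$$\frac1n\log\frac1{\beta_k}\ge\Theta_k(\rho_k+\mu_n)-Ck\sqrt{\frac{\log n}n}$$
for every $k\ge\sqrt n\log\frac1{n\epsilon}$. If $\epsilon\ge1/n$, this covers all $k\ge1$.

*Proof.* See Sections IV and V. ∎

Any bounded rates meet the condition $R_\ell\le c$ once $w$ is decreased. For equal rates we have $N_\ell=S_\ell$. The Lipschitz property of $\eta_\ell$ then gives the following corollary, with the code designed for $\epsilon=1/n$.

**Corollary 1.** Under the assumptions of Theorem 2, let all rates equal $R$. Uniformly in $k\ge1$ and $\epsilon\in[1/n,1-1/n]$,
$$\frac1n\log\frac1{\beta_k^*(\epsilon)}=\sum_{\ell=1}^k\eta_\ell\Big(R-\frac{\log\log(ek)}n\Big)+O\Big(k\sqrt{\frac{\log n}n}\Big).$$
One code attains the right-hand side for all these $k$ and $\epsilon$.

Two further consequences hold for a fixed stationary chain with positive transitions. By the *exponent per hop* we mean $\lim\frac1{nk}\log\frac1{\beta_k^*}$.

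- *Small thresholds.* Take equal rates and $\epsilon=\exp(-e^{n\rho})$ with $\rho>0$. The exponent per hop is $\eta(R-\rho)$ whenever $\sqrt n\,e^{n\rho}\le k\le1/\epsilon$. The loss thus appears already on exponentially long lines.
- *Rare weak links.* Fix $\epsilon$ and let $\frac1n\log\log k\to\rho>0$. Give every $\lceil e^{n\sigma}\rceil$-th link the rate $R'>0$ and all others the rate $R>R'+\sigma$, where $\sigma>0$. The exponent per hop is $\eta(R-\rho)$ for $\rho<R'+\sigma$, as if there were no weak links. It is zero for $\rho>R'+\sigma$.

When some transitions are forbidden, there are tests that never fail under $P$ and need no counter.

**Definition 2.** Consider a stationary chain. An *alarm code* of rate $R$ has, on each link, at most $e^{nR}$ ordinary messages and one alarm symbol. Once sent, the alarm is forwarded and forces the decision $1$. The *zero-error exponent* $\zeta(R)$ is the supremum of $\frac1{n(K+1)}\log\frac1{\beta_K}$ over all $n,K\ge1$ and all such codes with $\alpha_K=0$.

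**Theorem 3.** Fix a stationary chain with an irreducible and aperiodic kernel $W$, which may have zero entries. Fix $R>0$ and $\epsilon\in(0,1)$, and let $S_\ell=\lfloor e^{nR}\rfloor$ for all $\ell$. If $\frac1n\log\log(ek_n)\to\rho\in[0,\infty]$, then
$$\lim_{n\to\infty}\frac1{nk_n}\log\frac1{\beta^*_{k_n}(\epsilon)}=\max\{\eta(R-\rho),\ \zeta(R)\}.$$
Moreover, $\zeta(R)>0$ if and only if $W$ has a zero entry.

*Proof.* See Section VI. ∎

## IV. Strong Converse Proof of Theorem 2

Fix $k$ and a code with $\alpha_k\le\epsilon$. Write $A:=A_k$ and $\rho:=\rho_k$. Let $\mathbb E_a$ denote the average over a parameter $a$ that is uniform on $[0,A]$. The following lemma is proved in Section IV-A.

**Lemma 3.** For each $a\in[0,A]$ there are a pmf $\tilde P$ of the observations and message sets $\mathcal F_1,\dots,\mathcal F_k$ with the two properties below. Messages are computed by the given code.

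(i) Let $\hat M_\ell$ equal $M_\ell$ if $M_\ell\notin\mathcal F_\ell$, and a dummy symbol otherwise. With entropies taken under $\tilde P$,
$$\log\frac1{\beta_k}\le\sum_{\ell=1}^k\min\Big\{cn\,\tilde P[M_\ell\notin\mathcal F_\ell],\ n\eta_\ell\big(H(\hat M_\ell)/n\big)\Big\}+Ck\sqrt{n\log n}.\tag{8}$$

(ii) There are numbers $q_\ell$, independent of $a$, with $\sum_\ell q_\ell\le Ck(\log n)/n$. For all $1\le j\le\ell\le k$ there is a set $\mathcal B_{j,\ell}$ of messages on link $j$, depending on $a$, such that
$$\tilde P[M_\ell\notin\mathcal F_\ell,\ M_j\notin\mathcal B_{j,\ell}]\le q_\ell,\qquad\mathbb E_a|\mathcal B_{j,\ell}|\le\frac{8cn(\ell-j+1)S_j}{A}.\tag{9}$$

To deduce part (a), we average (8) over $a$ and distinguish two kinds of hops.

Suppose first that $N_\ell\le A/n^2$, and let $j$ attain the minimum that defines $N_\ell$. By (9),
$$\mathbb E_a\tilde P[M_\ell\notin\mathcal F_\ell]\le\mathbb E_a|\mathcal B_{j,\ell}|+q_\ell\le8c/n+q_\ell.$$
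Such a hop contributes at most $8c^2+cnq_\ell$.

Suppose next that $N_\ell>A/n^2$, so that also $n^2S_\ell/A>1$. Take $j=\ell$ in (9). Fano's argument gives $H(\hat M_\ell)\le\log2+\log(1+|\mathcal B_{\ell,\ell}|)+cnq_\ell$. By Jensen's inequality, for $n\ge8c$,
$$\mathbb E_aH(\hat M_\ell)\le\log\frac{4n^2S_\ell}A+cnq_\ell=n(R_\ell-\rho+\mu_n)+\log4+cnq_\ell.$$
Since $\eta_\ell$ is concave and 1-Lipschitz on $[0,\infty)$, this hop contributes at most $n\eta_\ell(R_\ell-\rho+\mu_n)+\log4+cnq_\ell$.

As $A/n^2=e^{n(\rho-\mu_n)}$, summing over $\ell$ proves part (a).

### A. Proof of Lemma 3

*First change of measure.* Let $P^*:=P[\,\cdot\,|\hat{\mathcal H}_k=0]$ and $\gamma:=D(P^*\|P)=-\log(1-\alpha_k)$. Convexity and $\epsilon\le1-1/n$ give $\gamma\le2\epsilon\log n$, so that
$$e^A\gamma\le2ek\log n.\tag{10}$$

Let $\Omega_0:=\mathbf Y_0$ and $\Omega_\ell:=(M_\ell,\mathbf Y_\ell)$. These states form a Markov chain under $P$. They also do so under $P^*$, because the conditioning event depends only on $\Omega_k$. Put
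$$V_\ell:=P^*_{\mathbf Y_\ell|\Omega_{\ell-1}},\qquad\delta_\ell:=D\big(V_\ell\,\|\,W_\ell^{\otimes n}\big),$$
where the divergence is averaged under $P^*$. By the chain rule,
$$D(P^*_{\mathbf Y_0}\|\pi_0^{\otimes n})+\sum_{\ell=1}^k\delta_\ell=\gamma.\tag{11}$$

*Second change of measure.* Define
$$\mathcal F_\ell:=\{m:\ P^*[M_\ell=m,\mathbf Y_\ell=\mathbf y]\ge e^{-a}\text{ for all }\mathbf y\}.$$
The pmf $\tilde P$ is generated as follows. Draw $\mathbf Y_0$ from $P^*_{\mathbf Y_0}$. At step $\ell$, draw $\mathbf Y'_\ell\sim V_\ell(\cdot|\Omega_{\ell-1})$. If $M_\ell\notin\mathcal F_\ell$, set $\mathbf Y_\ell:=\mathbf Y_\ell'$. If $M_\ell\in\mathcal F_\ell$, draw $\mathbf Y_\ell\sim\pi_\ell^{\otimes n}$ independently of everything else.

Although $\tilde P$ may be very far from $P^*$, the laws of its individual states satisfy
$$\tilde P_{\Omega_\ell}\le e^aP^*_{\Omega_\ell},\qquad0\le\ell\le k.\tag{12}$$
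We prove this by induction, the case $\ell=0$ being clear. At a state $(m,\mathbf y)$ with $m\in\mathcal F_\ell$, the right-hand side is at least $1$. If $m\notin\mathcal F_\ell$, then
$$\tilde P_{\Omega_\ell}(m,\mathbf y)=\sum_{\omega:\ \phi_{\ell-1}(\omega)=m}\tilde P_{\Omega_{\ell-1}}(\omega)V_\ell(\mathbf y|\omega)\le e^aP^*_{\Omega_\ell}(m,\mathbf y).$$
The induction also shows that $V_\ell$ is used only at states where it is defined.

*Proof of (i).* By (12), $\tilde P[\hat{\mathcal H}_k=0]=1$, and hence $\log(1/\beta_k)\le D(\tilde P_{\Omega_k}\|Q_{\Omega_k})$. Put $\Gamma_\ell:=D(\tilde P_{\mathbf Y_\ell|M_\ell}\|\pi_\ell^{\otimes n})$. Under $Q$, the sequence $\mathbf Y_\ell$ is independent of $M_\ell$. Data processing therefore gives
$$D(\tilde P_{\Omega_\ell}\|Q_{\Omega_\ell})=D(\tilde P_{M_\ell}\|Q_{M_\ell})+\Gamma_\ell\le D(\tilde P_{\Omega_{\ell-1}}\|Q_{\Omega_{\ell-1}})+\Gamma_\ell.$$
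Iterating,
$$\log\frac1{\beta_k}\le\gamma+\sum_{\ell=1}^k\Gamma_\ell.\tag{13}$$
Messages in $\mathcal F_\ell$ contribute nothing to $\Gamma_\ell$. Hence
$$\Gamma_\ell\le cn\,\tilde P[M_\ell\notin\mathcal F_\ell]\qquad\text{and}\qquad\Gamma_\ell\le D\big(\tilde P_{\mathbf Y'_\ell|\hat M_\ell}\|\pi_\ell^{\otimes n}\big).\tag{14}$$

Let $\Delta_\ell:=D(\tilde P_{\mathbf Y_\ell}\|\pi_\ell^{\otimes n})$. We apply Lemma 2 to $(G,\mathbf Y_{\ell-1},\mathbf Y'_\ell)$ for two functions $G$ of $M_\ell$. In both cases $(G,\mathbf Y_{\ell-1})$ is a function of $\Omega_{\ell-1}$. Convexity and (12) then bound the parameter $\delta$ of that lemma by $e^A\delta_\ell$.

First take $G=\mathbb 1\{M_\ell\in\mathcal F_\ell\}$. Then (2) gives
$$\Delta_\ell\le D(\tilde P_{\mathbf Y_\ell|G}\|\pi_\ell^{\otimes n})\le D(\tilde P_{\mathbf Y'_\ell|G}\|\pi_\ell^{\otimes n})\le(1-w/2)(\Delta_{\ell-1}+\log2)+Ce^A\delta_\ell.$$
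Summing over $\ell$ and using (10) and (11), we get $\sum_{\ell<k}\Delta_\ell\le Ck\log n$.

Next take $G=\hat M_\ell$. Then (3) and (14) give
$$\Gamma_\ell\le n\eta_\ell\big(H(\hat M_\ell)/n\big)+C\sqrt{n(\Delta_{\ell-1}+e^A\delta_\ell)}.$$
By Cauchy–Schwarz, the square roots sum to $O(k\sqrt{n\log n})$. Together with (13) and the first bound in (14), this proves (8).

*Proof of (ii).* Put $d:=\ell-j+1$ and $p_j(m):=P^*[M_j=m]$. Define
$$\bar\delta_\ell:=\sum_{i=1}^{\ell}2^{i-\ell}\delta_i,\qquad q_\ell:=\frac{1+e^A\bar\delta_\ell}n.$$
Since $\sum_\ell\bar\delta_\ell\le2\gamma$, the bound on $\sum_\ell q_\ell$ follows from (10).

If $a>A-4cnd$, let $\mathcal B_{j,\ell}$ contain all $S_j$ messages. Otherwise let
$$\mathcal B_{j,\ell}:=\{m:\ e^{-a-2cnd}\le p_j(m)\le e^{-a+2cnd}\}.$$
Each message lies in $\mathcal B_{j,\ell}$ for a set of values of $a$ of length at most $8cnd$. This gives the second bound in (9). For the first bound we may assume $a\le A-4cnd$.

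Call a message $m$ with $p_j(m)>0$ *irregular* if some value of $(\mathbf Y_j,\dots,\mathbf Y_\ell)$ has probability less than $\frac12w^{nd}$ under $P^*[\,\cdot\,|M_j=m]$. Compare this conditional law with the law obtained by drawing $\Omega_{j-1}$ from $P^*[\,\cdot\,|M_j=m]$ and continuing with $W_j^{\otimes n},\dots,W_\ell^{\otimes n}$. The latter gives every value probability at least $w^{nd}$. For irregular $m$, Pinsker's inequality thus bounds the divergence between the two laws below by $\frac12w^{2nd}$. By convexity and the chain rule, the average of this divergence under $p_j$ is at most $\delta_j+\dots+\delta_\ell\le2^{d-1}\bar\delta_\ell$. With (12),
$$\tilde P[M_j\text{ is irregular}]\le2^de^{a+2cnd}\,\bar\delta_\ell\le e^A\bar\delta_\ell/n.$$

Again by (12), the messages with $p_j(m)<e^{-a-2cnd}$ have total $\tilde P$-probability at most $S_je^{-2cnd}\le1/n$.

Every other message $m\notin\mathcal B_{j,\ell}$ is regular and has $p_j(m)>e^{-a+2cnd}$. For all $\mathbf y_j,\dots,\mathbf y_\ell$ it therefore satisfies
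$$P^*[M_j=m,\mathbf Y_j=\mathbf y_j,\dots,\mathbf Y_\ell=\mathbf y_\ell]\ge e^{-a}.$$
Since $M_\ell$ is a function of $(M_j,\mathbf Y_j,\dots,\mathbf Y_{\ell-1})$, the event $M_j=m$ forces $M_\ell\in\mathcal F_\ell$. This proves (9). ∎

## V. Achievability Proof of Theorem 2

Failures of neighboring tests are dependent under $P$. We control them with the following lemma, which is proved in Section V-C.

**Lemma 4.** Let each $E_\ell\in\{0,1\}$ be a function of $(\mathbf Y_{\ell-1},\mathbf Y_\ell)$ with $P[E_\ell=1]\le n^{-4}$. For every finite set $\mathcal I$ of hops,
$$\mathbb E_P\Big[(1+w)^{\sum_{\ell\in\mathcal I}E_\ell}\Big]\le e^{2|\mathcal I|/n^2}.$$

### A. The Code

Define the thresholds $\Lambda_\ell:=0$ if $A_\ell\le3\log n$, and $\Lambda_\ell:=\lceil3A_\ell/\log(1+w)\rceil$ otherwise. They are nondecreasing, and $\Lambda_\ell+2\le nA_\ell$. Call hop $\ell$ *active* if $N_\ell\ge n(\Lambda_\ell+2)$.

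On an active hop we use the test of Lemma 1 with
$$J_\ell:=\Big\lfloor\frac{S_\ell-1}{\Lambda_\ell+1}\Big\rfloor\ge\frac{S_\ell}{n^2A_\ell},\tag{15}$$
and we let $E_\ell$ indicate that $(\mathbf Y_{\ell-1},\mathbf Y_\ell)$ fails it. On an inactive hop, $E_\ell:=0$. Let $L_\ell:=1$ on every $n$-th active hop and $L_\ell:=0$ elsewhere.

Let $s_\ell$ be the least element of $\{1,2,4,\dots\}$ that exceeds $\Lambda_\ell/(S_\ell-1)$. On active hops, $s_\ell=1$.

Link $\ell$ carries either an alarm or a counter $Z_\ell$, which is a multiple of $s_\ell$ in $[0,\Lambda_\ell]$. On an active hop, the counter is sent together with the index $f(\mathbf Y_{\ell-1})$ of the local test. In both cases at most $S_\ell$ messages are used.

The counter starts at $Z_1=0$. Terminal $\ell$ decides $1$ and sends the alarm if it receives the alarm or if $Z_\ell+E_\ell>\Lambda_\ell$. Otherwise it decides $0$ and sends
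$$Z_{\ell+1}:=s_{\ell+1}\Big\lfloor\frac{\max\{Z_\ell+E_\ell-L_\ell,\,0\}}{s_{\ell+1}}\Big\rfloor.$$

### B. Error Analysis

*Type-I error.* At most $\epsilon n^3$ hops have $\Lambda_\ell=0$. The probability that one of them starts the alarm is at most $\epsilon/n$.

Suppose the alarm starts at a hop $\ell$ with $\Lambda_\ell>0$. This hop is active. Let $i\le\ell$ be the last index with $Z_i=0$, and let $v$ be the number of active hops in $[i,\ell]$. For $i\le t<\ell$ we have $0<Z_{t+1}\le Z_t+E_t-L_t$. Therefore
$$\sum_{t=i}^\ell E_t\ge\Lambda_\ell+1+\lfloor(v-1)/n\rfloor\ge\Lambda_\ell+v/n.$$
Apply Lemma 4 and Markov's inequality to the last $v$ active hops up to $\ell$, and sum over $v$. The alarm starts at $\ell$ with probability at most
$$(1+w)^{-\Lambda_\ell}\sum_{v\ge1}(1+w)^{-v/n}e^{2v/n^2}\le n^2e^{-3A_\ell}\le e^{-2A_\ell}\le\frac{\epsilon}{(e\ell)^2}.$$
The total probability of an alarm is thus less than $\epsilon$.

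*Type-II error.* Every hop counted in $\Theta_k(\rho_k+\mu_n)$ has $N_\ell>n^2A_k$ and is therefore active. We may thus assume that there is a last active hop $k'\le k$. Suppose that center $k$ decides $0$. We bound how much the counter has lost by rounding before hop $k'$.

Rounding occurs only on inactive links. Consider a maximal run $\mathcal I$ of inactive hops, followed by an active hop $\ell\le k'$. Within the run the counter changes only by rounding. The steps are powers of two, so the total loss is at most $\max_{j\in\mathcal I}s_j-1$. Since $\ell$ is active, $(|\mathcal I|+1)S_j\ge n\Lambda_\ell$ for all $j\in\mathcal I$. If $s_j>1$, it follows that
$$s_j\le\frac{2\Lambda_j}{S_j-1}\le\frac{4\Lambda_\ell}{S_j}\le\frac{8|\mathcal I|}n.$$
Rounding thus removes at most $8k/n$ in total, and the terms $L_\ell$ remove at most $k/n$. Acceptance at center $k$ therefore implies
$$\sum_{\ell\le k}E_\ell\le\Lambda_k+9k/n.$$

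Under $Q$, the sequence $\mathbf Y_\ell$ is independent of the earlier ones. By Lemma 1 and (15), every active hop $\ell\le k$ satisfies
$$Q[E_\ell=0\mid\mathbf Y_0,\dots,\mathbf Y_{\ell-1}]\le\exp\big(-n\eta_\ell(R_\ell-\rho_k-\mu_n)+C\sqrt{n\log n}\big).$$
Take a union bound over the at most $2^k$ sets of failed tests, and use $\eta_\ell\le c$. This yields
$$\log\frac1{\beta_k}\ge n\Theta_k(\rho_k+\mu_n)-cn\Lambda_k-Ck\sqrt{n\log n}.$$

It remains to check that $\Lambda_k=O(k/\sqrt n)$. The assumption on $k$ gives $A_k\le\log(ekn)+k/\sqrt n$. If $k\le\sqrt n\log n$, then $A_k\le3\log n$ and $\Lambda_k=0$. Otherwise $A_k=O(k/\sqrt n)$. This proves part (b).

### C. Proof of Lemma 4

We use the operator method for Chernoff bounds on Markov chains [13]. By (7), conditional expectation through $W_\ell$ has $L^2$-norm at most $1-w$ on functions of mean zero. The same holds for $W_\ell^{\otimes n}$, because singular values multiply under tensor products [14].

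Let $f(\mathbf Y_\ell)$ and $g(\mathbf Y_{\ell-1})$ have $L^2$-norm $1$. Write $f=f_0+f_1$ and $g=g_0+g_1$, where $f_0$ and $g_0$ are the means. Then
$$|\mathbb E[fg]|\le|f_0g_0|+(1-w)\|f_1\|\|g_1\|,\qquad|\mathbb E[fgE_\ell]|\le2n^{-2}+\|f_1\|\|g_1\|,$$
where the second bound follows from Cauchy–Schwarz. Hence $|\mathbb E[fg(1+wE_\ell)]|\le1+2n^{-2}$.

The operator $f\mapsto\mathbb E[(1+w)^{E_\ell}f(\mathbf Y_\ell)|\mathbf Y_{\ell-1}]$ thus has norm at most $1+2n^{-2}$. For hops outside $\mathcal I$ we use plain conditional expectation, which has norm $1$. By the Markov property, the expectation in the lemma is at most the product of these norms. ∎

## VI. Proof of Theorem 3

Write $k:=k_n$. Choose an integer $r\ge1$ such that the matrix power $W^r$ is positive. Choose $w$ no larger than $e^{-R}$, the entries of $\pi$ and $W^r$, and the positive entries of $W$.

If $W$ is positive, then $\alpha_K=0$ forces $\beta_K=1$, so $\zeta(R)=0$. If $W(y'|y)=0$, let the transmitter report whether its first symbol is $y$. Let the receiver decide $1$ if it is and its own first symbol is $y'$. This code shows that $\zeta(R)>0$.

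### A. Achievability

Section V used the positivity of $W$ only in Lemma 4. For hops in one residue class modulo $r$, the proof of that lemma applies with $g(\mathbf Y_{\ell-r})$ and $W^r$ in place of $g(\mathbf Y_{\ell-1})$ and $W$. Here we extend the stationary chain to negative indices. Hölder's inequality over the $r$ classes then gives Lemma 4 with the base $(1+w)^{1/r}$. Using this base in the definition of $\Lambda_\ell$, the code of Section V achieves $\eta(R-\rho)$ per hop.

Next, fix an alarm code with blocklength $n'$, with $K$ hops, and with $\alpha_K=0$. Divide the line into groups of $K+1$ terminals. In each group, run $\lfloor n/n'\rfloor-1$ copies of the code on disjoint coordinates. Send one common alarm as soon as any copy sends its alarm or decides $1$. For large $n$ this uses at most $\lfloor e^{nR}\rfloor$ messages. The copies are independent under $Q$, so $\zeta(R)$ is achievable whenever $k\to\infty$.

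### B. Strong Converse Proof

Define $P^*$, $\gamma$, $V_\ell$, $\delta_\ell$ and $p_\ell$ as in Section IV. Now $\gamma$ is bounded. The derivation of (13) is valid for every pmf $\tilde P$ that has $\tilde P_{\mathbf Y_0}=P^*_{\mathbf Y_0}$ and leads to acceptance almost surely.

Take first $\tilde P=P^*$, and apply Lemma 2 with $\Delta,\delta\le\gamma$. This bounds the exponent per hop by $\eta(R)$. Hence $\zeta(R)\le\eta(R)$, and the case $\rho=0$ is settled. From now on $\rho>0$, so that $\log k$ is at least exponential in $n$.

*Choice of the threshold.* Let $\mathcal B_\ell:=\{m:|a+\log p_\ell(m)|\le2cn^2\}$. By averaging and Markov's inequality, we can fix $a\in[0,\frac12\log k]$ such that all but $k/n$ hops satisfy
$$|\mathcal B_\ell|\le8cn^3e^{nR}/\log k.\tag{16}$$

*Zero-error stretches.* Call a continuation of $\mathbf Y_{j-1}=\mathbf y$ *admissible* if it has positive probability under $P$. For $j\le k-n+1$, let $\mathcal F_j$ now consist of those $m$ for which some $\mathbf y$ satisfies
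$$P^*[M_j=m,\ \mathbf Y_{j-1}=\mathbf y,\ (\mathbf Y_j,\dots,\mathbf Y_{j+n-1})=z]\ge e^{-a}$$
for every admissible continuation $z$ of $\mathbf y$. For larger $j$, let $\mathcal F_j$ be empty. For each $m\in\mathcal F_j$ fix one such $\mathbf y$. Call a state *reachable* if the code produces it from $(m,\mathbf y)$ along an admissible continuation.

We claim that there is a pmf $\nu_{j,m}$ of $(\mathbf Y_j,\dots,\mathbf Y_{j+n-1})$ under which $\Omega_{j+n-1}$, computed from $M_j=m$, is always reachable, and
$$D(\nu_{j,m}\|\pi^{\otimes n^2})\le n^2\zeta(R)+rcn.\tag{17}$$

Let $i:=j+r-1$. Since $W^r$ is positive, each value of $\mathbf Y_i$ ends some admissible continuation of $\mathbf y$. Fix one for each value. Then $\Omega_i$ becomes a function of $\mathbf Y_i$, and terminals $i,\dots,j+n-1$ run a code with $n-r$ hops. Let each of them send the alarm and decide $1$ when its state is not reachable.

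Under $P$ this never happens. By Definition 2, the $Q$-probability of no alarm is therefore at least $e^{-n^2\zeta(R)}$. Draw $(\mathbf Y_i,\dots,\mathbf Y_{j+n-1})$ from $Q$ conditioned on no alarm, and fill in the first $r-1$ sequences by the fixed continuation. The resulting pmf proves the claim.

*Change of measure.* Start from $P^*_{\mathbf Y_0}$ and generate $\tilde P$ by successive moves. If a move begins at $j$ and $M_j\in\mathcal F_j$, draw the next $n$ sequences from $\nu_{j,M_j}$. We call this move a *stretch*. Otherwise draw $\mathbf Y_j\sim V_j(\cdot|\Omega_{j-1})$, and call hop $j$ *ordinary*.

Every state that can end a stretch has $P^*$-probability at least $e^{-a}$. The induction for (12) therefore gives
$$\tilde P[\Omega_\ell=\omega,\text{ a move ends at }\ell]\le e^aP^*[\Omega_\ell=\omega].\tag{18}$$
A move always ends at $k$, so (13) holds.

Put $b:=\lfloor\sqrt n\rfloor$. Let $\mathcal O_\ell$ be the event that hops $\ell-b,\dots,\ell$ are all ordinary, and let $u_\ell$ be its probability. Let $v_\ell$ be the probability that hop $\ell$ lies in a stretch, so that $u_\ell+v_\ell\le1$. Both events are determined by $\mathbf Y_0,\dots,\mathbf Y_{\ell-1}$.

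By convexity, $\Gamma_\ell$ can only increase if we also condition on these events and, inside a stretch, on the entire past. By the chain rule, each stretch then contributes the divergence in (17). At most $b(k/n+1)=o(k)$ hops are ordinary without $\mathcal O_\ell$ occurring, and each contributes at most $cn$. Hence
$$\log\frac1{\beta_k}\le\sum_{\ell=1}^k\big(u_\ell\Gamma'_\ell+v_\ell\,n\zeta(R)\big)+o(nk),\tag{19}$$
where $\Gamma'_\ell\le cn$ is $\Gamma_\ell$ computed under $\tilde P[\,\cdot\,|\mathcal O_\ell]$.

*Ordinary hops.* By (11), all but $o(k)$ hops $\ell$ satisfy (16), lie in $(n,k-n]$, and have $\delta_i\le k^{-3/4}$ whenever $|i-\ell|\le n$. The other hops, and those with $u_\ell<1/n$, contribute $o(nk)$ to $\sum_\ell u_\ell\Gamma'_\ell$. For the remaining hops we apply Lemma 2 to $(M_\ell,\mathbf Y_{\ell-1},\mathbf Y_\ell)$ given $\mathcal O_\ell$. The following three bounds are uniform in $\ell$.

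First, (18) gives $\delta\le ne^a\delta_\ell\le nk^{-1/4}$.

Second, start from the subprobability law of $\Omega_{\ell-b-1}$ on the event that hop $\ell-b$ is ordinary, and apply $V_{\ell-b},\dots,V_{\ell-1}$. The resulting measure of $\mathbf Y_{\ell-1}$ dominates $\tilde P[\mathbf Y_{\ell-1}\in\cdot\,,\mathcal O_\ell]$. By (18) and Pinsker's inequality, it is within $\ell_1$-distance $(2nk^{-1/4})^{1/2}$ of the measure obtained by applying $W^{\otimes n}$ at each of these steps. The latter measure is at most $2\pi^{\otimes n}$, because $W^b$ converges to $\pi$ geometrically. Given $\mathcal O_\ell$, the density of $\mathbf Y_{\ell-1}$ with respect to $\pi^{\otimes n}$ thus exceeds $4n$ only with probability $o(1/n)$. It never exceeds $e^{cn}$, so $\Delta\le\log(4n)+o(1)$.

Third, for each $m$ take the most likely value $\mathbf y$ of $\mathbf Y_{\ell-1}$ under $P^*[\,\cdot\,|M_\ell=m]$. Its conditional probability is at least $w^n$. Call $m$ irregular if some admissible continuation of length $n$ has $P^*$-probability less than $\frac12w^{n^2}$ given $(m,\mathbf y)$. As in the proof of Lemma 3(ii), Pinsker's inequality bounds the $P^*$-probability of the irregular messages by $2w^{-n-2n^2}nk^{-3/4}$.

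A regular message with $p_\ell(m)>e^{-a+2cn^2}$ lies in $\mathcal F_\ell$ and cannot occur on $\mathcal O_\ell$. By (18),
$$\tilde P[M_\ell\notin\mathcal B_\ell\mid\mathcal O_\ell]\le n\big(2w^{-n-2n^2}nk^{-1/4}+e^{nR-2cn^2}\big)=o(1).$$
With (16), the entropy of $M_\ell$ given $\mathcal O_\ell$ is at most $n\max\{R-\rho,0\}+o(n)$.

Lemma 2 now yields $\Gamma'_\ell\le n\eta(R-\rho)+o(n)$. Inserting this in (19) and using $u_\ell+v_\ell\le1$ completes the proof. ∎

## VII. Conclusions and Outlook

For Markov chains with probabilities bounded away from zero and for bounded rates, we characterized the first-order type-II exponent on lines of arbitrary length. In the range of thresholds covered by Theorem 2, each link loses about $\log\log(ek/\epsilon)$ nats, and a link too weak to carry the count also disables a run of hops after it. For stationary ergodic chains with equal rates and a fixed threshold, the better of counting and zero-error testing is optimal. We have no single-letter formula for the zero-error exponent $\zeta(R)$, and finding one is a natural next problem.
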